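# The Annealing Rate Decides How Much Feedback Policy Gradients Learn in Smooth Finite-Horizon Control

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods shrink their action noise during training and then deploy the noiseless policy. We show that the way the noise vanishes determines *which* optimal policy is learned. We study norm-safeguarded REINFORCE, with one trajectory per update and a sufficiently smooth kernel policy class. The environment is a smooth finite-horizon MDP whose optimal action-value functions are unimodal with nondegenerate maxima. Under step-size conditions, and without coverage assumptions, the return of the last iterate converges almost surely to the optimum. Let $\Lambda_k$ be the cumulative step size. If the noise level decays as $\Lambda_k^{-1/(2q)}$, every limit policy loses $\mathcal O(\delta^{2\lfloor q\rfloor+2})$ after a disturbance of size $\delta$. If its square decays as $\delta_0^2/(2\log\Lambda_k)$, nothing is lost up to size $\delta_0$. A noise level learned as $f(\xi)$, with $f'\asymp f^q$, $q\ge1$ and a small enough cap, anneals itself at exactly the first rate. In deterministic environments, under reachability conditions, both thresholds are sharp for runs started late and near the optimum. For smooth deterministic systems without unimodality, bounded runs that settle on a nondegenerate locally optimal trajectory recover, at controllable times, the Taylor expansion of its optimal feedback law up to order $\lfloor q\rfloor$.

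## 1. Introduction

*Policy gradient* (PG) methods for continuous control are trained with noisy actions and deployed without the noise. During training, the noise level $\sigma$ is reduced along a schedule or learned as one more parameter (Schulman et al., 2015).

Montenegro et al. (2025) analyzed both practices under gradient domination. Their scheduled method, `PES`, finds an $\epsilon$-optimal deterministic policy from $\widetilde{\mathcal O}(\epsilon^{-5})$ trajectories. This rate does not depend on the exponent of the schedule, and a small constant $\sigma$ attains it too (Montenegro et al., 2024). Their guarantee for the learned variant, `SL-PG`, concerns the best stochastic policy with $\sigma$ bounded away from zero. They leave open whether `PES` may change $\sigma$ at every iteration, how a learned $\sigma$ evolves, and whether it may vanish.

These guarantees measure only the expected return, which ignores every state that the deployed policy does not visit. In a deterministic simulator, a policy that replays the optimal action sequence has the same return as the optimal feedback law. The two behave very differently after a push. What a policy knows about such situations comes from the exploration noise, and that source is being turned off. We therefore ask: *which deterministic policy does a PG method learn when its stochasticity vanishes, and how does this depend on the way it vanishes?*

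**Original Contribution.** We answer this question for action-based exploration in smooth finite-horizon MDPs with kernel policies. Sections 4–6 assume that the optimal action-value functions are unimodal.

- In Section 4, we prove almost sure last-iterate convergence to the optimal deterministic return, with one trajectory per update and a new $\sigma$ at each iteration. For `SL-PG` with a small cap on $\sigma$, we prove that $\sigma$ vanishes and find its rate.
- In Section 5, we show how the annealing rate controls the loss of the deployed policy after a disturbance of size $\delta$ (Table 1).
- In Section 6, we show that these thresholds cannot be improved, using deterministic environments and runs started late and near the optimum.
- In Section 7, we drop unimodality for deterministic systems. Bounded runs that settle on a nondegenerate local optimum still learn its optimal feedback law to the predicted order at controllable times.

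| Stochasticity | Annealing index $q$ | Loss of the limit policies |
|---|---|---|
| Schedule $\sigma_k\propto k^{-y}$, step sizes $k^{-x}$ | $(1-x)/(2y)$ | $\mathcal O(\delta^{2\lfloor q\rfloor+2})$ |
| Learned through $\log\sigma$ | $1$ | $\mathcal O(\delta^{4})$ |
| Learned through $1/\sigma$ | $2$ | $\mathcal O(\delta^{6})$ |
| Learned through $1/\sigma^2$ | $3$ | $\mathcal O(\delta^{8})$ |
| Schedule $\sigma_k^2=\delta_0^2/(2\log\Lambda_k)$ | none | $0$ for $\delta\le\delta_0$ |

*Table 1.* Consequences of Theorem 5.2. For the learned rows, only the form of the parameterization near $\sigma=0$ matters.

Our assumptions are not comparable with those of Montenegro et al. (2025). We need more smoothness and a richer policy class, but neither transition densities nor an assumed gradient domination. Our constants may grow exponentially with the horizon. Section 8 reviews earlier work, and the appendices contain all proofs.

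## 2. Policy Gradients with Gaussian Exploration

**Notation.** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert norms. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. In almost sure asymptotic statements, the implied constants may depend on the run.

**Markov Decision Processes.** The horizon $T$ is finite. The state $s_t$ lies in a closed ball $\mathcal S_t\subset\mathbb R^{d_{\mathcal S}}$ and the action $a_t$ in $\mathbb R^{d_{\mathcal A}}$. The dynamics and the return are

$$s_{t+1}=F_t(s_t,a_t,\omega_t)\in\mathcal S_{t+1},\qquad R=\sum_{t=0}^{T-1}r_t(s_t,a_t),$$

where $s_0,\omega_0,\dots,\omega_{T-1}$ are independent with arbitrary laws. The environment is *deterministic* if they are all constant. We write $V_t^*$ and $Q_t^*$ for the optimal value functions, and $J_{\rm D}^*=\mathbb EV_0^*(s_0)$. The next assumption is in force throughout.

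**Assumption 2.1** (Smoothness). *$F_t$ and $r_t$ are $C^\infty$ in $(s,a)$. These functions and each of their partial derivatives are bounded uniformly in $(s,a,\omega)$.*

**Deterministic Policies.** A policy $\mu=(\mu_t)_{t<T}$ is an element of $\mathcal H=\prod_t\mathcal H_t$. Each coordinate of $\mu_t\in\mathcal H_t$ belongs to the reproducing kernel Hilbert space of a kernel $\kappa_t$. That space is the Sobolev space $H^m(\mathcal S_t)$ with an equivalent norm, as for Matérn kernels. We fix an integer $p\ge3$ and take $m>p+d_{\mathcal S}/2$, so that $\mathcal H_t$ embeds compactly in $C^p$. The value functions of $\mu$ are $V_t^\mu$, and $J_{\rm D}(\mu)=\mathbb EV_0^\mu(s_0)$.

**Action-Based Exploration.** During training the agent plays $a_t=\mu_t(s_t)+\sigma z_t$, with independent standard Gaussian vectors $z_t$. Its expected return is $J_{\rm A}(\mu,\sigma)$.

**Recovery Loss.** For a disturbance $v=(v_0,\dots,v_{T-1})$, let $s_t^\mu(v)$ be the state reached by playing $a_u=\mu_u(s_u)+v_u$ for $u<t$.

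**Definition 2.2** (Recovery Loss). *For $\delta\ge0$,*

$$\mathcal L_\mu(\delta):=\max_{t<T}\ \sup_{|v|\le\delta}\ \mathbb E\big[V_t^*(s_t^\mu(v))-V_t^\mu(s_t^\mu(v))\big].$$

This is the avoidable part of the damage caused by a push: it compares $\mu$ with the best response from the state reached. The usual criterion is $\mathcal L_\mu(0)=J_{\rm D}^*-J_{\rm D}(\mu)$.

**Example 2.1.** *Let $T=2$, $s_0=0$, $s_1=a_0$, $r_0=-a_0^2$ and $r_1=-(a_1-g(s_1))^2$, with large actions saturated. The optimal second action is $g(s_1)$, but $J_{\rm D}$ only requires $\mu_1(0)=g(0)$. An error $s^j$ in $\mu_1(s)$ costs about $\sigma^{2j}$ during training and $\delta^{2j}$ after a push.*

The example suggests that the coefficient of order $j$ is learned at speed $\sigma^{2j}$. We prove that this principle survives nonlinear dynamics, sampling noise, and the coupling between time steps.

## 3. Single-Loop `PES` and `SL-PG`: Algorithm Description

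Both methods use the REINFORCE estimator (Williams, 1992). Fix radii $B_t>0$ and let $\mathcal K=\{\mu:\|\mu_t\|\le2B_t\text{ for all }t\}$.

---

**Algorithm 1.** Single-loop `PES` and `SL-PG`.

**Input:** an initial policy in $\mathcal K$, step sizes $\zeta_k\in(0,1]$, and either a schedule $(\sigma_k)$ or a mapping $f$ with an initial $\xi_0$, where $\sigma_k=f(\xi_k)$.

**For** $k=0,1,\dots$

1. Play one trajectory with $a_t=\mu_{k,t}(s_t)+\sigma_kz_t$ and observe $R$.
2. For each $t$, set $\mu_{k+1,t}=\mu_{k,t}+\zeta_k\sigma_k^{-1}R\,z_t\,\kappa_t(s_t,\cdot)$.
3. *Safeguard:* if $\|\mu_{k+1,t}\|>2B_t$, rescale $\mu_{k+1,t}$ to norm $B_t$.
4. `SL-PG` only: set $\xi_{k+1}=\xi_k+\zeta_k\frac{f'(\xi_k)}{f(\xi_k)}R\sum_t(|z_t|^2-d_{\mathcal A})$.

---

The scheduled version is `PES` with phases of one iteration and batches of one trajectory. We measure training time by

$$\Lambda_k:=2+\sum_{i<k}\zeta_i .$$

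A run has **annealing index** $q>0$ if $\sigma_k\asymp\Lambda_k^{-1/(2q)}$. A larger index means slower annealing. A **limit policy** is a subsequential limit of $(\mu_k)$ in $C^p$. Since $\mathcal K$ is weakly compact and embeds compactly in $C^p$, limit policies exist and lie in $\mathcal K$.

## 4. Convergence to the Optimal Deterministic Return

**Assumptions.** Our only geometric condition concerns the optimal action-value functions.

**Assumption 4.1** (Unimodality). *There is a $C^\infty$ policy $\pi^*$, optimal from every state, with $\|\pi_t^*\|<B_t$. There are $\alpha>0$ and $\rho_t>\sup_{\mu\in\mathcal K}\|\mu_t-\pi_t^*\|_\infty$ such that*

$$-\big\langle\nabla_aQ_t^*(s,\pi_t^*(s)+w),\,w\big\rangle\ge\alpha|w|^2\qquad\text{for all }t,\ s\in\mathcal S_t,\ |w|\le\rho_t.$$

**Remark 4.1** (Examples). For scalar actions, the inequality says that the optimal action is nondegenerate and is the only critical point in the stated range. In any dimension, consider linear dynamics with bounded additive noise and smooth jointly concave rewards that are strongly concave in the action. Backward induction shows that $Q_t^*$ is smooth and strongly concave in $a$. Assumptions 2.1 and 4.1 then hold if one chooses, successively in $t$, the radius $B_t$, a smooth saturation of actions outside the relevant range, and the ball $\mathcal S_{t+1}$. Nothing is required of the action-value functions of other policies or of the state distributions.

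**Assumption 4.2** (`PES`). *$\Lambda_k\to\infty$, $\sigma_k\downarrow0$, $\sigma_k-\sigma_{k+1}=\mathcal O(\zeta_k\sigma_k/\Lambda_k)$, and $\sum_k\Lambda_k\zeta_k^2/\sigma_k^2<\infty$.*

Take $\zeta_k=(k+1)^{-x}$ with $x<1$. The schedule $\sigma_k=\sigma_{\max}(k+1)^{-y}$ qualifies when $3x>2+2y$, and its index is $(1-x)/(2y)$. The schedule $\sigma_k^2=\delta_0^2/(2\log\Lambda_k)$ qualifies when $x>2/3$.

The next assumption involves a constant $\bar\sigma\in(0,1]$, fixed in Appendix A, that depends only on the MDP and on $\mathcal K$.

**Assumption 4.3** (`SL-PG`). *For some $q\ge1$:*

*(i) $f:\mathbb R\to(0,\infty)$ is $C^2$, $f'>0$, $(\log f)'$ and $(\log f)''$ are bounded, and $f'\asymp f^q$ on $(-\infty,0]$;*

*(ii) $\Lambda_k\to\infty$ and $\sum_k\Lambda_k^{1+1/q}\zeta_k^2<\infty$;*

*(iii) $f\le\bar\sigma$ and $f'\le\bar\sigma$.*

A scaled logistic function has $q=1$. Mappings proportional to $|\xi|^{-1}$ and $|\xi|^{-1/2}$ near $-\infty$ have $q=2$ and $q=3$. Any $x\in(3/4,1)$ satisfies (ii). There is no positive lower bound on $\sigma$.

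In Sections 4–6, Assumption 4.1 is in force, together with Assumption 4.2 for `PES` and Assumption 4.3 for `SL-PG`.

**The Landscape.** Noise shifts the best mean action, so the iterates follow a moving target $\pi^\sigma$.

**Lemma 4.1** (Landscape). *There is a smooth even curve $\sigma\mapsto\pi^\sigma\in\mathcal H$, defined for $|\sigma|\le\bar\sigma$, with $\pi^0=\pi^*$ and $\|\pi_t^\sigma\|\le B_t$, and there are weights $b_t>0$, with the following property. Put*

$$\bar J(\sigma)=J_{\rm A}(\pi^\sigma,\sigma),\qquad G(\mu,\sigma)=\bar J(\sigma)-J_{\rm A}(\mu,\sigma).$$

*Let $\mu\in\mathcal K$, $0<\sigma\le\bar\sigma$ and $e=\mu-\pi^\sigma$, and take expectations under the noisy policy $(\mu,\sigma)$. Then:*

*(i) $G\asymp\sum_t\mathbb E|e_t(s_t)|^2$;*

*(ii) $\langle\nabla_{\mu_t}G,h\rangle^2\le C\,G\,\mathbb E|h(s_t)|^2$ for all $h\in\mathcal H_t$, and $\|\nabla_\mu G\|^2+(\partial_\sigma G)^2\le CG$;*

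*(iii) $\sum_tb_t\langle\nabla_{\mu_t}G,e_t\rangle\ge G$;*

*(iv) $-\partial_\sigma G\le CG/\sigma+C\sigma\|\nabla_\mu G\|$;*

*(v) $-\bar J'(\sigma)\asymp\sigma$, and $-C\sigma\le\partial_\sigma J_{\rm A}\le-c\sigma+CG/\sigma$.*

Point (iii) takes the place of gradient domination. Its weights appear only in the analysis. Point (iv) bounds the cost of reducing the noise *relative to the current gap*. An additive bound, such as Theorem 5.1 of Montenegro et al. (2025), would hide the signals of size $\sigma^{2j}$ that we need to follow.

**Theorem 4.2** (Last-Iterate Convergence). *Start Algorithm 1 at any iteration, from any policy in $\mathcal K$ and, for `SL-PG`, any $\xi$. Almost surely:*

*(i) the safeguard acts only finitely many times;*

*(ii) $G(\mu_k,\sigma_k)=o(1/\Lambda_k)$;*

*(iii) $J_{\rm D}^*-J_{\rm D}(\mu_k)=o(1/\Lambda_k)+\mathcal O(\sigma_k^4)$;*

*(iv) `SL-PG` has annealing index $q$, that is, $\sigma_k\asymp\Lambda_k^{-1/(2q)}$.*

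For `PES` with $x\in(5/7,1)$ and $y=(1-x)/4$, the gap after $k$ trajectories is $\mathcal O(k^{-(1-x)})$. The exponent can thus be made arbitrarily close to $2/7$. Point (iv) shows that choosing a parameterization of $\sigma$ amounts to choosing a schedule.

## 5. The Effects of Annealing on the Deployed Policy

By Theorem 4.2, all admissible schedules reach the same return. To separate them, we extrapolate from the training scale $\sigma$ to a larger scale $\delta$.

**Lemma 5.1** (Extrapolation). *For $\mu\in\mathcal K$, $0<\sigma\le\min\{\delta,\bar\sigma\}$ and every integer $0\le j<p$,*

$$\mathcal L_\mu(\delta)\le C\Big[(\delta/\sigma)^{2j}\,G(\mu,\sigma)+\sigma^4+\delta^{2j+2}\Big].$$

**Theorem 5.2** (What Annealing Learns). *Almost surely, every limit policy $\bar\mu$ satisfies the following.*

*(i) If the run has annealing index $q<p$, then $\mathcal L_{\bar\mu}(\delta)\le C\delta^{2\lfloor q\rfloor+2}$ for all $\delta\ge0$, with $C$ deterministic. In particular, this holds for `SL-PG` when $q<p$.*

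*(ii) If $\liminf_k2\sigma_k^2\log\Lambda_k\ge\delta_0^2>0$, then $\mathcal L_{\bar\mu}(\delta_0)=0$.*

In a deterministic environment, let $(\bar s_t,\bar a_t)_t$ be the optimal trajectory. Call the time $t$ **controllable** if the derivative of $s_t$ with respect to $(a_0,\dots,a_{t-1})$ along this trajectory is onto.

**Corollary 5.3** (Taylor Expansion of the Optimal Feedback). *Suppose that the environment is deterministic and the run has annealing index $q<p$. Almost surely, at each controllable time $t$, all partial derivatives of $\mu_{k,t}$ at $\bar s_t$ of order at most $\lfloor q\rfloor$ converge to those of $\pi_t^*$.*

The first derivative of $\pi_t^*$ is the gain given by the Riccati recursion (Jacobson & Mayne, 1970). The higher ones are those computed by power-series solutions of the Bellman equation (Al'brekht, 1961). REINFORCE finds them without a model, although $J_{\rm D}$ does not depend on them. The common choice of learning $\log\sigma$ has $q=1$, which is exactly the threshold for learning the Riccati gain.

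## 6. Sharpness of the Thresholds

We now show that nothing more is learned in general, even from an almost perfect initialization. Let $\mathcal R_t(\delta)=\{s_t^{\pi^*}(v):|v|\le\delta\}$.

**Theorem 6.1** (What Annealing Does Not Learn). *Let the environment be deterministic, fix a time $t$, and consider either case:*

*(a) $t$ is controllable, and the method is `PES` with annealing index $q<p$ or `SL-PG` with $q<p$;*

*(b) the method is `PES` with $\sigma_k^2=\delta_0^2/(2\log\Lambda_k)$, and $\delta_1>\delta_0$ satisfies $\mathcal R_t(\delta_1)\ne\mathcal R_t(\delta_0)$.*

*For every $g\in\mathcal H$ outside one closed hyperplane, there is a constant $C$ such that the following holds for all small $\eta>0$. Start at iteration $n$ from $\pi^*+\eta g$ and, for `SL-PG`, from $\sigma_n=\Lambda_n^{-1/(2q)}$. With probability at least $1-C\eta-o(1)$ as $n\to\infty$, every limit policy satisfies*

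$$\text{(a)}\quad\mathcal L_{\bar\mu}(\delta)\asymp\delta^{2\lfloor q\rfloor+2}\ \text{ as }\delta\to0,\qquad\qquad\text{(b)}\quad\mathcal L_{\bar\mu}(\delta_1)>0.$$

In particular, with $q<1$ a run can reach the optimal return while keeping a wrong feedback gain forever. Its learning curve gives no sign of the defect.

## 7. Beyond Unimodality

Unimodality lets the method find the optimal trajectory. It is not needed to learn the feedback around a trajectory that has been found.

Consider any deterministic environment satisfying Assumption 2.1. Let $\bar a$ be an action sequence at which the open-loop return has zero gradient and negative definite Hessian, and whose states $\bar s_t$ are interior points. For $s$ near $\bar s_t$, the problem started from $s$ at time $t$ has a unique local maximizer near $(\bar a_t,\dots,\bar a_{T-1})$, by the implicit function theorem. Its first action $\pi_t^{\rm loc}(s)$ is the *locally optimal feedback law*. Controllability now refers to this trajectory.

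**Theorem 7.1** (Arbitrary Smooth Dynamics). *Run Algorithm 1 without the safeguard. Use `PES` under Assumption 4.2 with annealing index $q<p$, or `SL-PG` under Assumption 4.3(i)–(ii) with $q<p$. Let $E$ be the event that $\sup_k\|\mu_k\|<\infty$, $\sigma_k\to0$, and the played action sequences converge to $\bar a$.*

*(i) Almost surely on $E$, at each controllable time $t$, all partial derivatives of $\mu_{k,t}$ at $\bar s_t$ of order at most $\lfloor q\rfloor$ converge to those of $\pi_t^{\rm loc}$.*

*(ii) If $\zeta_k=(k+1)^{-x}$ with $x<1$, there are initial conditions and starting iterations for which $\mathbb P(E)$ is arbitrarily close to one.*

This covers the uncapped parameterization $\sigma=e^\xi$.

## 8. Related Work

**Dynamic Stochasticity.** The framework, the two methods and the open questions in Section 1 come from Montenegro et al. (2024; 2025). Wang et al. (2024) study the smoothing effect of action noise. Han & Yang (2026) study how the noise-to-signal ratio of REINFORCE grows near an optimum. Nishimori & Parmas (2026) note that strong concavity pushes the noise scale down. None of these works identifies the limit policy away from the visited states.

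**Finite-Horizon Landscapes.** Using backward induction to replace conditions on all policies by conditions on $Q^*$ is an idea of Bhandari & Russo (2024). Chen et al. (2024) gave a quantitative version. Lemma 4.1(iii) adapts it to a weighted distance from a moving target. Small-noise expansions of optimal controls go back to Fleming (1971). Weighted supermartingale arguments for almost sure rates appear in Sebbouh et al. (2021).

**Selection Among Optima.** The closest work we know is Razin et al. (2024). They show that, in linear-quadratic control, how well PG extrapolates to unseen initial states depends on the exploration induced by the system. We treat nonlinear systems and vanishing injected noise, and obtain thresholds for every order. The principle that a slowly vanishing perturbation selects among minimizers is known in convex optimization (Attouch & Cominetti, 1996; Cabot, 2005). Related mechanisms are the noise-driven drift along a manifold of minima (Li et al., 2022) and trembling-hand perfection (Selten, 1975). Pfrommer et al. (2022) obtain robustness by explicitly fitting the derivatives of an expert. Here those derivatives are learned from returns alone.

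## 9. Conclusion

In the setting studied here, schedules that reach the same return can produce different controllers. Polynomial annealing teaches a finite Taylor expansion of the optimal feedback law, and logarithmic annealing teaches the law exactly up to a finite disturbance radius. A learned noise level follows a polynomial schedule fixed by its parameterization. Our results are asymptotic and use a separate kernel policy at each time step. Parameter-based exploration, nonlinear parameterizations, infinite horizons, and sharpness from arbitrary initializations remain open.

# A. Proofs of Section 4

Policies in $\mathcal K$ are uniformly bounded in $C^p$. By the chain rule, $v\mapsto s_t^\mu(v)$ has bounded derivatives up to order $p$, uniformly in $\mu\in\mathcal K$ and in the randomness of the environment. The state is also Lipschitz in $\mu\in\mathcal K$ for the supremum norm.

The noisy policy corresponds to $v=\sigma z$, where $z=(z_t)_{t<T}$. Hence $J_{\rm A}$ extends evenly to negative $\sigma$, and has bounded first and second derivatives on $\mathcal K\times[-1,1]$.

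## A.1. Proof of Lemma 4.1

**Construction.** Set $V_T^\sigma=0$. Given $V_{t+1}^\sigma$, define

$$Q_t^\sigma(s,a)=\mathbb E\big[r_t(s,a+\sigma z_t)+V_{t+1}^\sigma(F_t(s,a+\sigma z_t,\omega_t))\big].$$

By backward induction, this function is smooth in $(s,a,\sigma)$ with bounded derivatives, even in $\sigma$, and equal to $Q_t^*$ at $\sigma=0$. At $a=\pi_t^*(s)$, Assumption 4.1 gives $\nabla_aQ_t^*=0$ and $\nabla_a^2Q_t^*\preceq-\alpha I$.

By the implicit function theorem and compactness of $\mathcal S_t$, for small $|\sigma|$ the map $\nabla_aQ_t^\sigma(s,\cdot)$ has a unique zero $\pi_t^\sigma(s)$ near $\pi_t^*(s)$. This zero is smooth in $(s,\sigma)$ and even in $\sigma$. Setting $V_t^\sigma(s)=Q_t^\sigma(s,\pi_t^\sigma(s))$ continues the induction.

Since $\mathcal H_t$ is a Sobolev space on a ball, $\sigma\mapsto\pi^\sigma$ is a smooth even curve in $\mathcal H$. Therefore

$$\|\pi^\sigma-\pi^*\|\le C\sigma^2,\qquad\|\partial_\sigma\pi^\sigma\|\le C|\sigma|.\tag{1}$$

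We take $\bar\sigma$ small enough that $\|\pi_t^\sigma\|\le B_t$ and that $\|\mu_t-\pi_t^\sigma\|_\infty\le\rho_t$ on $\mathcal K$. We will reduce it finitely many more times.

Let $\ell_t^\sigma(s,w)=V_t^\sigma(s)-Q_t^\sigma(s,\pi_t^\sigma(s)+w)$. Both $\ell_t^\sigma$ and $\nabla_w\ell_t^\sigma$ vanish at $w=0$ for all $(s,\sigma)$. Also, $\nabla_w^2\ell_t^\sigma\to\nabla_w^2\ell_t^0$ uniformly as $\sigma\to0$. For small $\bar\sigma$ and $|w|\le\rho_t$, it follows that

$$\langle\nabla_w\ell_t^\sigma,w\rangle\ge\tfrac\alpha2|w|^2,\quad \ell_t^\sigma\asymp|w|^2,\quad|\nabla_w\ell_t^\sigma|\le C|w|,\quad|\nabla_s\ell_t^\sigma|+|\partial_\sigma\ell_t^\sigma|\le C|w|^2.\tag{2}$$

Under the noisy policy, the conditional mean of $r_t+V_{t+1}^\sigma(s_{t+1})$ given $s_t$ is $Q_t^\sigma(s_t,\mu_t(s_t))$. Telescoping gives, for every $\mu\in\mathcal H$,

$$G(\mu,\sigma)=\sum_t\mathbb E\,\ell_t^\sigma(s_t,e_t(s_t)).\tag{3}$$

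**Result (i).** This follows from (2) and (3).

**Results (ii) and (iii).** Write $\mathcal E_t=\mathbb E|e_t(s_t)|^2$. Perturb $\mu_t$ in the direction $h$, keeping all random inputs fixed. The states up to time $t$ do not move. Later states move with velocity at most $C|h(s_t)|$.

By (2), the function $s\mapsto\ell_u^\sigma(s,e_u(s))$ has gradient at most $C|e_u(s)|$. Differentiating (3) and applying the Cauchy–Schwarz inequality gives

$$\Big|\langle\nabla_{\mu_t}G,h\rangle-\mathbb E\big\langle\nabla_w\ell_t^\sigma(s_t,e_t(s_t)),h(s_t)\big\rangle\Big|\le C\sum_{u>t}\sqrt{\mathcal E_u\,\mathbb E|h(s_t)|^2}.$$

This proves the first claim of (ii). Since $|h(s)|\le C\|h\|$, it also gives $\|\nabla_\mu G\|^2\le CG$. With the random inputs fixed, the $\sigma$-derivative of the $t$-th integrand in (3) is at most $C|e_t(s_t)|(1+|z|)$ in absolute value. Thus $(\partial_\sigma G)^2\le CG$.

Taking $h=e_t$ and using Young's inequality yields

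$$\langle\nabla_{\mu_t}G,e_t\rangle\ge\tfrac\alpha4\mathcal E_t-C_0\sum_{u>t}\mathcal E_u.$$

Let $G\le C_1\sum_t\mathcal E_t$, and define the weights recursively by $\frac\alpha4b_u=C_1+C_0\sum_{t<u}b_t$. Summing with these weights proves (iii).

**Result (iv).** Hold $e$ fixed and put $\widetilde G(\sigma)=G(\pi^\sigma+e,\sigma)$. We now differentiate (3) through the likelihood of the actions $a_t\sim\mathcal N(\pi_t^\sigma(s_t)+e_t(s_t),\sigma^2I)$. The score is

$$\frac1\sigma\sum_t\Big(|z_t|^2-d_{\mathcal A}+\langle z_t,\partial_\sigma\pi_t^\sigma(s_t)\rangle\Big)\ge-\frac C\sigma,$$

by completing the square. The integrand of (3) is nonnegative, and $|\partial_\sigma\ell_t^\sigma|\le C\ell_t^\sigma$ by (2). Hence $\widetilde G'\ge-CG/\sigma$. Since $\widetilde G'=\partial_\sigma G+\langle\nabla_\mu G,\partial_\sigma\pi^\sigma\rangle$, the claim follows from (1).

**Result (v).** By (i) and (1), $\bar J(\sigma)=J_{\rm A}(\pi^*,\sigma)+\mathcal O(\sigma^4)$. Telescoping with $V^*$ and expanding to second order gives

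$$J_{\rm A}(\pi^*,\sigma)=J_{\rm D}^*-\sum_t\mathbb E\,\ell_t^0(s_t,\sigma z_t)\le J_{\rm D}^*-\tfrac\alpha2\sigma^2+C|\sigma|^3.$$

The smooth even function $\bar J$ therefore has $\bar J''(0)<0$, so $-\bar J'\asymp\sigma$ for small $\bar\sigma$. Evenness also gives $|\partial_\sigma J_{\rm A}|\le C\sigma$. Finally, (ii) and (iv) give

$$\partial_\sigma J_{\rm A}=\bar J'-\partial_\sigma G\le-c\sigma+CG/\sigma+C\sigma\sqrt G.$$

The last term is at most $c\sigma/2+C'\sigma G$, and $\sigma\le1$. $\square$

## A.2. Distance to the Moving Target

Let $\mathbb E_k$ and $\mathbb P_k$ condition on the history before iteration $k$, and write $G_k=G(\mu_k,\sigma_k)$. Let $\Delta\mu$ be the increment before the safeguard, and let $\Delta\sigma=\sigma_{k+1}-\sigma_k$. For `PES`, discard finitely many iterations so that $\sigma_k\le\bar\sigma$. Define nonnegative quantities as follows:

- for `PES`, $\gamma_k=0$ and $u_k=(\sigma_k-\sigma_{k+1})/\zeta_k$;
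- for `SL-PG`, $\gamma_k=f'(\xi_k)^2$ and $u_k=-\gamma_k\bar J'(\sigma_k)$.

The estimators are unbiased, and $R$, $f'/f$, $f'$ and $f''$ are bounded. For both methods, therefore,

$$\begin{gathered}\mathbb E_k\Delta\mu=-\zeta_k\nabla_\mu G,\qquad\mathbb E_k\Delta\sigma=-\zeta_k(u_k+\gamma_k\partial_\sigma G)+\mathcal O(\zeta_k^2),\\ \mathbb E_k\big[\|\Delta\mu\|^2+\Delta\sigma^2\big]\le C\zeta_k^2/\sigma_k^2.\end{gathered}\tag{4}$$

Set $U(\mu,\sigma)=\sum_tb_t\|\mu_t-\pi_t^\sigma\|^2+A\sigma^2$. By (1), a large constant $A$ ensures that $0\le\partial_\sigma U\le C\sigma$ and $U\ge c\|\mu-\pi^*\|^2$ on $\mathcal K\times(0,\bar\sigma]$. Write $U_k=U(\mu_k,\sigma_k)$.

**Lemma A.1.** *For both methods,*

$$\mathbb E_kU_{k+1}\le U_k-\zeta_kG_k-c\,\mathbb P_k(\text{the safeguard acts})+C\zeta_k^2/\sigma_k^2.\tag{5}$$

*Proof.* Expanding the squares, the value of $U$ before the safeguard is at most

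$$U_k+2\sum_tb_t\langle e_t,\Delta\mu_t\rangle+\partial_\sigma U\,\Delta\sigma+C(\|\Delta\mu\|^2+\Delta\sigma^2).$$

The second term has conditional mean at most $-2\zeta_kG_k$, by Lemma 4.1(iii). The third term is nonpositive for `PES`.

For `SL-PG`, we have $\mathbb E_k\Delta\sigma=\zeta_k\gamma_k\partial_\sigma J_{\rm A}+\mathcal O(\zeta_k^2)$. By Lemma 4.1(v), the third term then has mean at most $C_2\gamma_k\zeta_kG_k+C\zeta_k^2$, with $C_2$ independent of $f$. Our last requirement on $\bar\sigma$ is $C_2\bar\sigma^2\le1$, which gives $C_2\gamma_k\le1$.

The safeguard projects a block onto a ball that contains $\pi_t^{\sigma_{k+1}}$, and moves it by at least $B_t$. It therefore lowers $U$ by at least $b_tB_t^2$. $\square$

## A.3. The Learned Stochasticity

Consider `SL-PG` started at iteration $n$. Define $\varepsilon_k$ and $\varepsilon_k'$ by

$$\xi_{k+1}-\xi_k=\zeta_kf'\,\partial_\sigma J_{\rm A}+\varepsilon_k,\qquad\log\frac{\sigma_{k+1}}{\sigma_k}=\zeta_k\frac{f'^2}{f}\,\partial_\sigma J_{\rm A}+\varepsilon_k'.$$

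Here $\varepsilon_k$ is a martingale difference with conditional variance at most $C\zeta_k^2$. Moreover, $\varepsilon_k'=(f'/f)\varepsilon_k+\mathcal O((\xi_{k+1}-\xi_k)^2)$. Put

$$N=\sup_k\Big(\Big|\sum_{n\le i<k}\varepsilon_i\Big|+\Big|\sum_{n\le i<k}\varepsilon_i'\Big|\Big),\qquad S_k=\sum_{n\le i<k}\zeta_iG_i.$$

By Doob's inequality and $\sum_k\zeta_k^2<\infty$, we have $\mathbb EN<\infty$. Also $\mathbb EN\to0$ as $n\to\infty$, uniformly in the initial condition.

**Lemma A.2.** *For every $k\ge n$,*

$$c\,(\sigma_n^{-2q}+\Lambda_k-\Lambda_n)\le\sigma_k^{-2q}\le C\,(\sigma_n^{-2q}+\Lambda_k-\Lambda_n).$$

*Here $C$ depends on the run only through an upper bound on $N$, and $c$ only through upper bounds on $N$, $S_k$ and $\xi_n$.*

*Proof.* Assumption 4.3 gives $f'\le Cf^q$ on $\mathbb R$. It also gives $f'\ge c_Lf^q$ on each half-line $(-\infty,L]$.

Let $W_k=\sigma_k^{-2q}\exp(2q\sum_{n\le i<k}\varepsilon_i')$. Then

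$$\log(W_{k+1}/W_k)=-2q\,\zeta_k\,(f'^2/f)\,\partial_\sigma J_{\rm A}.$$

By Lemma 4.1(v), this is at most $C\zeta_k\sigma_k^{2q}$, which is bounded. Hence

$$W_{k+1}\le W_k(1+C\zeta_k\sigma_k^{2q})\le W_k+Ce^{2qN}\zeta_k.$$

Summing proves the upper bound.

For the lower bound, Lemma 4.1(v) and the boundedness of $f'/f$ give $\xi_i\le\xi_n+N+CS_k$ for $n\le i\le k$. Thus $f'(\xi_i)^2\ge c\,\sigma_i^{2q}$ for these $i$, and

$$\log(W_{i+1}/W_i)\ge c\,\zeta_i\sigma_i^{2q}-C_3\zeta_iG_i.$$

The sequence $W_i'=W_ie^{C_3S_i}$ then satisfies $W_{i+1}'\ge W_i'(1+c\zeta_i\sigma_i^{2q})\ge W_i'+ce^{-2qN}\zeta_i$. Summing completes the proof. $\square$

## A.4. Proof of Theorem 4.2

We use the theorem of Robbins & Siegmund (1971). Let $X_k,D_k,E_k$ be nonnegative and adapted, with $\mathbb E_kX_{k+1}\le X_k-D_k+E_k$. Then, almost surely on $\{\sum_kE_k<\infty\}$, the sequence $X_k$ converges and $\sum_kD_k<\infty$.

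**Summability.** We have $\sum_k\Lambda_k\zeta_k^2/\sigma_k^2<\infty$ almost surely. For `PES` this is assumed. For `SL-PG` it follows from the upper bound in Lemma A.2 and Assumption 4.3(ii).

Applying the Robbins–Siegmund theorem to (5) gives

$$\sum_k\zeta_kG_k<\infty,\qquad\sum_k\mathbb P_k(\text{the safeguard acts})<\infty.\tag{6}$$

The conditional Borel–Cantelli lemma proves (i). Since $S_k$ is bounded, Lemma A.2 proves (iv).

For both methods we now have

$$u_k=\mathcal O(\sigma_k/\Lambda_k),\qquad\sum_k\zeta_ku_k<\infty.\tag{7}$$

For `PES`, the first bound is assumed and the sum telescopes. For `SL-PG`, both follow from $u_k\le C\sigma_k^{2q+1}$ and (iv), because $\sum_k\zeta_k\Lambda_k^{-1-\nu}<\infty$ for every $\nu>0$.

**Last Iterate.** Define

$$\widehat G_{k+1}=G_k+\langle\nabla_\mu G,\Delta\mu\rangle+\partial_\sigma G\,\Delta\sigma+C_4(\|\Delta\mu\|^2+\Delta\sigma^2).$$

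For large $C_4$, this is always nonnegative, by Lemma 4.1(ii). It is at least $G_{k+1}$ whenever the safeguard does not act, by Taylor's theorem on the convex set $\mathcal K\times(0,\bar\sigma]$. Using (4), then Lemma 4.1(iv) and Young's inequality,

$$\begin{aligned}\mathbb E_k\widehat G_{k+1}&\le G_k-\zeta_k\|\nabla_\mu G\|^2-\zeta_ku_k\,\partial_\s G+C\zeta_k^2/\sigma_k^2\\&\le G_k+C\big(\zeta_ku_kG_k/\sigma_k+\zeta_ku_k^2+\zeta_k^2/\sigma_k^2\big),\end{aligned}$$

where the derivative in the first line is $\partial_\sigma G$ and we dropped the nonpositive term $-\zeta_k\gamma_k(\partial_\sigma G)^2$.

Fix an iteration $n'$. Let $Y_k=\Lambda_kG_k$ if the safeguard has not acted in iterations $n',\dots,k-1$, and $Y_k=0$ otherwise. Since $\Lambda_{k+1}=\Lambda_k+\zeta_k\le2\Lambda_k$,

$$\mathbb E_kY_{k+1}\le Y_k+\zeta_kG_k+C\Lambda_k\big(\zeta_ku_kG_k/\sigma_k+\zeta_ku_k^2+\zeta_k^2/\sigma_k^2\big).$$

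The added terms are almost surely summable, by (6), (7) and $\sum_k\Lambda_k\zeta_k^2/\sigma_k^2<\infty$. Thus $Y_k$ converges for every $n'$. By (i), $\Lambda_kG_k$ converges.

Its limit must be zero, because $\sum_k\zeta_kG_k<\infty$ while $\sum_k\zeta_k/\Lambda_k\ge\sum_k\log(\Lambda_{k+1}/\Lambda_k)=\infty$. This proves (ii).

Point (iii) follows from (ii) and Lemma 5.1 with $j=1$ and $\delta=\sigma_k$. The proof of that lemma, given next, uses only Appendix A.1. $\square$

# B. Proofs of Section 5

For $\mu\in\mathcal K$, write $d=\mu-\pi^*$. We first note that

$$\mathcal L_\mu(\delta)\asymp\mathcal D_\mu(\delta):=\sup_{|v|\le\delta}\sum_t\mathbb E\,|d_t(s_t^\mu(v))|^2.\tag{8}$$

To see this, let $v'$ be $v$ with the entries from time $t$ onward set to zero. By telescoping, the expectation in Definition 2.2 equals $\sum_{u\ge t}\mathbb E\,\ell_u^0(s_u,d_u(s_u))$ along $s_u=s_u^\mu(v')$. The upper bound follows from (2) and $|v'|\le|v|$. The lower bound follows by keeping the term $u=t$ and maximizing over $t$.

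The map $\mu\mapsto\mathcal D_\mu(\delta)$ is continuous on $\mathcal K$ for the supremum norm.

**Proof of Lemma 5.1.** Condition on the randomness of the environment. Let $\Psi(v)=(e_t(s_t^\mu(v)))_{t<T}$, and let $P$ be its Taylor polynomial of degree $j$ at zero. Then $|\Psi(v)-P(v)|\le C|v|^{j+1}$ for all $v$. Consequently,

$$\mathbb E_z|P(\sigma z)|^2\le2\,\mathbb E_z|\Psi(\sigma z)|^2+C\sigma^{2j+2}.$$

All norms on polynomials of degree at most $j$ are equivalent. The coefficients of $P(\sigma\,\cdot)$ are therefore bounded by a constant times its Gaussian $L^2$ norm. Since $\delta/\sigma\ge1$,

$$\sup_{|v|\le\delta}|P(v)|^2\le C(\delta/\sigma)^{2j}\,\mathbb E_z|P(\sigma z)|^2.$$

Using $(\delta/\sigma)^{2j}\sigma^{2j+2}\le\delta^{2j+2}$, we obtain

$$\sup_{|v|\le\delta}|\Psi(v)|^2\le C\big[(\delta/\sigma)^{2j}\,\mathbb E_z|\Psi(\sigma z)|^2+\delta^{2j+2}\big].$$

Average over the environment. Lemma 4.1(i), the bound $\|d-e\|_\infty\le C\sigma^2$ and (8) give the claim. $\square$

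**Proof of Theorem 5.2.** For (i), put $j=\lfloor q\rfloor$. Then $\Lambda_k\sigma_k^{2j}$ is bounded away from zero, so Theorem 4.2(ii) gives $G_k/\sigma_k^{2j}\to0$. Apply Lemma 5.1 at a fixed $\delta>0$, and pass to the limit using (8). The case $\delta=0$ follows by monotonicity.

For (ii), fix $0<\delta<\delta_0$. For large $k$ we have $2\pi\sigma_k^2\le1$ and $\delta^2/(2\sigma_k^2)\le\log\Lambda_k$. The density of $\sigma_kz$ is then at least $1/\Lambda_k$ on $\{|v|\le\delta\}$. Hence

$$\int_{|v|\le\delta}\sum_t\mathbb E\big|(\mu_{k,t}-\pi_t^{\sigma_k})(s_t^{\mu_k}(v))\big|^2\,dv\le C\Lambda_kG_k\longrightarrow0.$$

Along a subsequence converging to $\bar\mu$, the integrand converges uniformly to $\sum_t\mathbb E|(\bar\mu_t-\pi_t^*)(s_t^{\bar\mu}(v))|^2$. This function is continuous and nonnegative. It therefore vanishes for $|v|<\delta_0$, and hence for $|v|\le\delta_0$. Apply (8). $\square$

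**Proof of Corollary 5.3.** Let $\bar\mu$ be a limit policy. Since $\mathcal D_{\bar\mu}(0)=0$, it generates the optimal trajectory.

The map from $v$ to the played actions has a block triangular derivative with identity diagonal, which is invertible. At a controllable time, $v\mapsto s_t^{\bar\mu}(v)$ is therefore a submersion at zero. It sends a ball of small radius $\delta$ onto a set containing the ball of radius $c\delta$ about $\bar s_t$. By (8),

$$\mathcal L_{\bar\mu}(\delta)\ge c\sup_{|s-\bar s_t|\le c\delta}|\bar\mu_t(s)-\pi_t^*(s)|^2.\tag{9}$$

Theorem 5.2(i) now gives $\bar\mu_t(s)-\pi_t^*(s)=\mathcal O(|s-\bar s_t|^{\lfloor q\rfloor+1})$. Every limit policy thus has the claimed derivatives. Precompactness in $C^p$ gives their convergence along the whole sequence. $\square$

# C. Proofs of Section 6

Start as in Theorem 6.1, and let $o(1)$ refer to $n\to\infty$. For `SL-PG`, Assumption 4.3(i) implies that $f(\xi)\to0$ as $\xi\to-\infty$. For large $n$, the prescribed $\sigma_n$ is thus attained at some $\xi_n\le0$. Lemma A.2 provides a constant $M$ such that $\Lambda_k\sigma_k^{2q}\in[1/M,M]$ whenever $N\le1$ and $S_k\le1$.

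Fix $\eta_0>0$. Let $\tau$ be the first $k\ge n$ at which one of the following occurs:

- $\|\mu_k-\pi^*\|>\eta_0$;
- the safeguard has just acted;
- for `SL-PG`, $\Lambda_k\sigma_k^{2q}\notin[1/M,M]$.

**Lemma C.1** (Stability). *With $C$ depending on $g$ and $\eta_0$,*

$$\mathbb P(\tau<\infty)+\mathbb E\sum_{n\le k<\tau}\zeta_kG_k\le C\eta^2+o(1).$$

*Proof.* We have $U_n\le C\eta^2+o(1)$. The sum $\sum_{n\le k<\tau}\zeta_k^2/\sigma_k^2$ is bounded by a deterministic $o(1)$.

Sum (5) up to $\tau\wedge k$ and let $k\to\infty$. This bounds three quantities by $C\eta^2+o(1)$: the expected sum in the statement, the probability that the safeguard acts before $\tau$, and $\mathbb E[U_\tau\mathbf 1\{\tau<\infty\}]$.

Since $U\ge c\|\mu-\pi^*\|^2$, the first two causes of stopping have probability at most $C\eta^2+o(1)$. The third requires $N>1$ or $S_\tau>1$, and Markov's inequality bounds both probabilities. $\square$

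**Proof of Theorem 6.1.** We find a direction that the training data barely see, and show that the iterates barely move along it.

*Choice of the direction.* We define a closed subspace $\mathcal V\subset\mathcal H_t$ and a bounded linear functional $\lambda$.

- In case (a), put $j=\lfloor q\rfloor$. Let $\mathcal V$ consist of the functions whose derivatives of order at most $j$ vanish at $\bar s_t$. Let $\lambda$ evaluate one derivative of order $j+1$ of the first coordinate at $\bar s_t$.
- In case (b), choose $s^\circ\in\mathcal R_t(\delta_1)\setminus\mathcal R_t(\delta_0)$. By compactness and continuity, $s^\circ\notin\mathcal R_t(\delta_2)$ for some $\delta_2\in(\delta_0,\delta_1)$. Let $\mathcal V$ consist of the functions vanishing on $\mathcal R_t(\delta_2)$. Let $\lambda$ evaluate the first coordinate at $s^\circ$.

Since $\mathcal H_t$ contains all smooth functions, $\lambda$ is nonzero on $\mathcal V$. Let $h\in\mathcal V\setminus\{0\}$ be the Riesz representative of its restriction. The excluded hyperplane is $\{g:\langle h,g_t\rangle=0\}$.

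*The direction is rarely seen.* Under the noisy policy $(\mu,\sigma)$, we have $s_t=s_t^{\pi^*}(w)$ with $w_u=(\mu_u-\pi_u^*)(s_u)+\sigma z_u$. We claim that, for small $\eta_0$ and $\|\mu-\pi^*\|\le\eta_0$,

$$\mathbb E|h(s_t)|^2\le C\big(G+\beta(\sigma)\big),\tag{10}$$

where $\beta$ is defined as follows.

In case (a), $|h(s_t)|\le C|s_t-\bar s_t|^{j+1}\le C|w|^{j+1}$. Since $e$ is bounded, (1) and Lemma 4.1(i) give $\mathbb E|w|^{2j+2}\le C(G+\sigma^{2j+2})$. We take $\beta(\sigma)=\sigma^{2j+2}$.

In case (b), fix $\delta_3\in(\delta_0,\delta_2)$. The event $h(s_t)\ne0$ requires $|w|>\delta_2$. For small $\eta_0$, this forces $\sigma|z|>(\delta_2+\delta_3)/2$. A Gaussian tail bound gives (10) with $\beta(\sigma)=\exp(-\delta_3^2/(2\sigma^2))$.

In both cases there is $\nu>0$ such that $\beta(\sigma_k)\le C\Lambda_k^{-1-\nu}$ for $k<\tau$. Hence $\sum_{n\le k<\tau}\zeta_k\beta(\sigma_k)$ is bounded by a deterministic $o(1)$.

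*The initial error persists.* Before $\tau$, Lemma 4.1(ii) and (10) bound the absolute conditional mean of $\langle h,\Delta\mu_t\rangle$ by $C\zeta_k(G_k+\beta(\sigma_k))$. Its conditional variance is at most $C\zeta_k^2/\sigma_k^2$.

By Lemma C.1 and Doob's inequality, the absolute partial sums of these increments, stopped at $\tau$, have expected supremum at most $C\eta^2+o(1)$. By Markov's inequality, with probability at least $1-C\eta-o(1)$ we have $\tau=\infty$ and

$$|\langle h,\mu_{k,t}-\pi_t^*\rangle|\ge\tfrac\eta2|\langle h,g_t\rangle|\qquad\text{for all }k\ge n.$$

Every limit policy is also a weak limit in $\mathcal H$. Thus $\bar d=\bar\mu_t-\pi_t^*$ satisfies $\langle h,\bar d\rangle\ne0$.

*Conclusion.* In case (a), Corollary 5.3 gives $\bar d\in\mathcal V$. Hence $\lambda(\bar d)=\langle h,\bar d\rangle\ne0$, so $\bar d$ has a nonzero Taylor term of degree $j+1$ at $\bar s_t$. By (9), $\mathcal L_{\bar\mu}(\delta)\ge c\delta^{2j+2}$ for small $\delta$. Theorem 5.2(i) gives the matching upper bound.

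In case (b), suppose that $\mathcal L_{\bar\mu}(\delta_1)=0$. By (8) and induction on time, $\bar\mu$ and $\pi^*$ generate the same states and actions for every $|v|\le\delta_1$. Then $\bar d$ vanishes on $\mathcal R_t(\delta_1)$. It follows that $\bar d\in\mathcal V$ and $\langle h,\bar d\rangle=\lambda(\bar d)=0$, a contradiction. $\square$

# D. Proofs of Section 7

**Proof of Theorem 7.1.** We change the rewards away from the trajectory so that Assumption 4.1 holds. The construction uses potential-based shaping (Ng et al., 1999).

*The local problem.* Let $V_t^{\rm loc}$ be the value of the local maximizer, with $V_T^{\rm loc}=0$. Define

$$\ell_t(s,w)=V_t^{\rm loc}(s)-(r_t+V_{t+1}^{\rm loc}\circ F_t)(s,\pi_t^{\rm loc}(s)+w).$$

This function is smooth near $(\bar s_t,0)$. By local uniqueness of the maximizers, $\ell_t(s,0)=0$ and $\nabla_w\ell_t(s,0)=0$. The matrix $H_t=\nabla_w^2\ell_t(\bar s_t,0)$ is a Schur complement of a principal submatrix of the negated open-loop Hessian. It is therefore positive definite.

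Choose smooth $\widetilde V_t$ and $\widetilde\pi_t$ on $\mathcal S_t$ that agree with $V_t^{\rm loc}$ and $\pi_t^{\rm loc}$ near $\bar s_t$, with $\widetilde V_T=0$.

*The modified problem.* Fix an integer $B>\max_t\|\widetilde\pi_t\|$ and use the radii $B_t=B$. Choose $\rho>\max_t\sup_{\mu\in\mathcal K}\|\mu_t-\widetilde\pi_t\|_\infty$.

Let $\psi$ be smooth, nondecreasing and eventually constant, and equal to the identity on the values that $\frac12w^\top H_tw$ takes for $|w|\le\rho$. Let $\chi$ be a smooth bump supported in the unit ball and equal to one near zero. Set

$$\widetilde\ell_t(s,w)=\psi\big(\tfrac12w^\top H_tw\big)+\chi\Big(\frac{(s-\bar s_t,w)}{\varepsilon}\Big)\Big(\ell_t(s,w)-\tfrac12w^\top H_tw\Big).$$

The second term is at most $C\varepsilon|w|^2$ in absolute value, and its $w$-gradient is at most $C\varepsilon|w|$. For small $\varepsilon$, we therefore have $\widetilde\ell_t\ge0$ everywhere and $\langle\nabla_w\widetilde\ell_t,w\rangle\ge c|w|^2$ for $|w|\le\rho$.

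Keep the dynamics and use the rewards

$$\widetilde r_t(s,a)=\widetilde V_t(s)-\widetilde V_{t+1}(F_t(s,a))-\widetilde\ell_t(s,a-\widetilde\pi_t(s)).$$

By backward induction, the optimal action-value function of this problem is $\widetilde V_t(s)-\widetilde\ell_t(s,a-\widetilde\pi_t(s))$. Assumptions 2.1 and 4.1 hold, with optimal policy $\widetilde\pi$. Moreover, $\widetilde r_t=r_t$ near $(\bar s_t,\bar a_t)$.

For `SL-PG`, we also replace $f$ by $f\circ\varphi$. Here $\varphi$ is the identity on $(-\infty,L]$, with $\varphi\le L+1$, $0<\varphi'\le1$ and $\varphi''$ bounded. For sufficiently negative $L$, all of Assumption 4.3 holds.

*Result (i).* For each pair of integers $(B,n)$, start a safeguarded run of the modified problem at iteration $n$, driven by the same Gaussian variables as the original run. Use the state of the original run if $\mu_n\in\mathcal K$, and any fixed admissible state otherwise.

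Corollary 5.3 holds almost surely for all these countably many runs. On $E$, we can choose $B$ and then $n$ so that, from iteration $n$ onward, the original run has $\|\mu_k\|\le B$, plays only where the two rewards agree, and (for `SL-PG`) has $\xi_k\le L$. By induction on $k$, it coincides with the corresponding modified run. This proves (i).

*Result (ii).* Start the modified run at iteration $n$ from $\widetilde\pi$, with $\sigma_n$ as in Theorem 6.1. Lemma C.1 with $\eta=0$ gives $\mathbb P(\tau=\infty)\to1$. On this event the safeguard never acts, $\|\mu_k-\widetilde\pi\|\le\eta_0$, and $\sigma_k\le Ck^{-\nu}$ with $\nu=(1-x)/(2q)>0$.

The Gaussian vectors $z^{(k)}$ used at iteration $k$ satisfy $k^{-\nu}|z^{(k)}|\to0$ almost surely. Take $\eta_0$ small. Then, with probability tending to one, every played trajectory lies where the two rewards agree and, for `SL-PG`, $\xi_k\le L$ throughout. The modified run is then also a run of the original problem.

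By Theorem 4.2(iii) and (8), its noiseless action sequences converge to $\bar a$. Since $\sigma_k|z^{(k)}|\to0$, so do the played ones. Hence $E$ occurs. $\square$
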